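# THE SAMPLE SIZE NEEDED TO REFUTE STRICT OVERLAP WITH HIGH-DIMENSIONAL GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict overlap requires the propensity score to lie in $[\eta,1-\eta]$. D'Amour, Ding, Feller and Sekhon showed that this is a strong restriction in high dimensions, and called for tests of it. We determine how well such tests can do in their Gaussian model. The null hypothesis contains every distribution with strict overlap. Under the alternative, the two arms are Gaussian in $\mathbb R^p$, with a common well-conditioned covariance and a mean difference of constant length in an unknown direction. We give explicit thresholds $\eta_0>\eta_1>\cdots\to0$ such that, for fixed $\eta\in(\eta_d,\eta_{d-1})$, the minimax sample size has exact order $p^{2d/(2d+1)}$. With arms of equal size, $\eta_1$ is the point at which the published bound on mean imbalance is violated. Refuting overlap in that range takes order $p^{2/3}$ observations, and going below it takes at least order $p^{4/5}$. Every fixed $\eta>0$ can nevertheless be refuted with $o(p)$ observations, although in the worst case no classifier learned from so few observations beats chance.

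*Keywords and phrases:* causal inference, positivity, minimax testing, moment problem.

## 1. Introduction.

Of the two assumptions behind covariate adjustment, only overlap is a property of the observed data. D'Amour, Ding, Feller and Sekhon [4] showed that strict overlap limits both the imbalance in covariate means and the accuracy with which treatment can be predicted. In their Section 7.1 they proposed turning these limits into tests. The published version [5] gives a mean bound that requires only second moments. Lei et al. [12] then obtained distribution-free upper confidence bounds on the overlap constant by evaluating a fitted propensity score on held-out data.

These results leave open what the best possible test can detect when there are more covariates than units. The answer depends on the overlap bound being tested.

**Example 1** (Four sample sizes). Suppose that half of the population is treated, and that the arms are Gaussian with identity covariance and means at distance $2$ in an unknown direction. About 48% of units then have a propensity score outside $[0.1,0.9]$. The sample sizes needed for four tasks have the following orders.

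| Task | Sample size |
|---|---|
| Show that the two arms differ | $p^{1/2}$ |
| Show that some propensity scores lie outside $[0.2,0.8]$ | $p^{2/3}$ |
| Show that some propensity scores lie outside $[0.1,0.9]$ | $p^{4/5}$ |
| Learn to predict treatment better than chance | $p$ |

The first and last rows are classical; see [1, 9] for the first. The middle rows, which refer to tests valid under every distribution with strict overlap, are cases of our main result.

In this paper, we find the whole sequence of exponents $2/3,4/5,6/7,\ldots$, and the overlap bounds at which they change, for Gaussian alternatives with a common well-conditioned covariance (Corollary 1). The upper and lower bounds match up to constant factors. To our knowledge, these are the first minimax rates for testing strict overlap with high-dimensional continuous covariates. Related questions for unstructured discrete distributions have been studied in differential privacy [8, 13].

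The exponents have a simple source. With $n\ll p$ observations, the direction of the mean difference cannot be estimated. The $k$th moment of the covariates along that direction can still be estimated once $n\gg p^{k/(k+1)}$. Overlap becomes refutable when the estimable moments are incompatible with it. Kong and Valiant [10] used a related idea to estimate the accuracy of a linear predictor without learning it. Two further steps are needed here: a lower bound that compares two models which are both far from pure noise, and a test whose validity requires no moment assumptions.

Section 2 states the problem and defines the thresholds. Section 3 gives the lower bound, and Section 4 gives a test that attains it. Section 5 draws consequences for overlap diagnostics, and Section 6 discusses limitations. The main proofs are in the appendices.

## 2. Framework and Preliminaries.

### 2.1. *Notation and Setup.*

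We observe $n$ independent copies of $(X,T)\in\mathbb R^p\times\{0,1\}$. The propensity score is $e(X)=P(T=1\mid X)$. For $\eta\in(0,1/2)$, the null hypothesis is

$$\mathcal O_p(\eta)=\{\text{all laws of }(X,T)\text{ with }\eta\le e(X)\le1-\eta\text{ almost surely}\}.$$

A test has *level* $\zeta$ if it rejects with probability at most $\zeta$ under every law in $\mathcal O_p(\eta)$. We fix $\zeta\in(0,1/2)$.

Fix also $\alpha\in(0,1)$, $\Delta>0$ and $\Lambda\ge\max\{1,\Delta\}$. The alternative $\mathcal G_p$ consists of the laws with $P(T=1)=\alpha$ and

$$X\mid T=t\sim N(\mu_t,\Sigma),\qquad \Lambda^{-1}I\preceq\Sigma\preceq I,\qquad \Delta\le\|\mu_1-\mu_0\|\le\Lambda .$$

The means and the covariance are unknown. Each of these laws has an unbounded likelihood ratio between the arms, so it violates strict overlap for every $\eta>0$, as noted in [5].

Let $n^*(p,\eta)$ be the least $n$ for which some level-$\zeta$ test has power at least $1-\zeta$ throughout $\mathcal G_p$. We write $Z$ for a standard normal variable, and $\varphi$ and $\Phi$ for its density and distribution function.

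### 2.2. *Analytical Framework.*

Under strict overlap, every square-integrable function $f$ satisfies

$$\mathrm E\big[(\mathbf 1\{T=t\}-\eta)f(X)^2\big]\ge0,\qquad t=0,1.\tag{1}$$

We grade the inequalities (1) by polynomial degree. Let $V=Z+\Delta T$, where $T\sim\mathrm{Bernoulli}(\alpha)$ is independent of $Z$.

**Definition 1** (Overlap thresholds). For $d\ge0$, let

$$\eta_d=\min_{t\in\{0,1\}}\ \min_{q\ne0,\ \deg q\le d}\ \frac{\mathrm E[\mathbf 1\{T=t\}\,q(V)^2]}{\mathrm E[q(V)^2]} .$$

This is Lasserre's hierarchy of upper bounds on the infimum of a function [11], applied to the propensity score and its complement.

**Proposition 1.** Let $\lambda_d$ be the squared operator norm of the upper triangular matrix with entries $\sqrt{j!/i!}\;\Delta^{j-i}/(j-i)!$ for $0\le i\le j\le d$. Then

$$\operatorname{logit}\eta_d=\operatorname{logit}(\min\{\alpha,1-\alpha\})-\log\lambda_d .$$

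The threshold $\eta_d$ is strictly decreasing in $d$ and nonincreasing in $\Delta$, and $\log\lambda_d=2\Delta\sqrt d+O(1)$ as $d\to\infty$. When $\alpha=1/2$,

$$\frac1{\eta_1(1-\eta_1)}=4+\Delta^2,\qquad \frac1{\eta_2(1-\eta_2)}=4+3\Delta^2+\frac{\Delta^4}2 .\tag{2}$$

In Example 1, $\eta_0=0.5$, $\eta_1\approx0.146$ and $\eta_2\approx0.044$.

## 3. Matching Moments Hide Overlap Violations.

We begin with an information bound for distributions that differ along one unknown direction, and then apply it to tests of overlap.

### 3.1. *Information Bound: Hidden Directions.*

Let $A_0,A_1$ be laws on $\mathbb R$, and let $w$ be a unit vector in $\mathbb R^p$. Define a law $Q_w$ as follows. Draw $T\sim\mathrm{Bernoulli}(\alpha)$, draw $\langle w,X\rangle$ from $A_T$, and let the component of $X$ orthogonal to $w$ be an independent standard Gaussian vector. Write $P_w$ for the case $A_t=N(t\Delta,1)$, so that $P_w\in\mathcal G_p$. Let $\mathrm E_w$ denote the average over uniform $w$.

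**Theorem 1.** Let $m\ge2$. For $t=0,1$, suppose that $A_t$ has a bounded density with respect to $N(t\Delta,1)$, and has the same moments as $N(t\Delta,1)$ of all orders less than $m$. Then

$$\mathrm{TV}\big(\mathrm E_wP_w^{\otimes n},\ \mathrm E_wQ_w^{\otimes n}\big)\le C\Big(\frac np+\frac{n^{m+1}}{p^m}\Big)^{1/2},$$

where $C$ depends only on $m$, $\Delta$ and the density bounds.

**Remark 1.** Moment matching is a standard source of minimax lower bounds [2]. The hidden-direction construction comes from the statistical query lower bounds of Diakonikolas, Kane and Stewart [6]. Theorem 1 applies to all tests, whatever their computational cost. The usual comparison with pure noise [9] cannot prove it, because both mixtures are distinguishable from noise once $n\gg\sqrt p$. We compare each of them with a Gaussian model whose mean is itself Gaussian.

### 3.2. *Application: Bound on the Power of Any Overlap Test.*

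**Theorem 2.** Let $d\ge1$ and $0<\eta<\eta_{d-1}$. Every level-$\zeta$ test of $\mathcal O_p(\eta)$ has power at most

$$\zeta+C\Big(\frac np+\frac{n^{2d+1}}{p^{2d}}\Big)^{1/2}$$

against some $P_w\in\mathcal G_p$, where $C$ depends only on $d,\eta,\alpha,\Delta$.

**Remark 2.** The null laws in the proof are sub-Gaussian with a constant free of $p$, and their propensity scores depend on one linear index. For $d\ge2$, both of their arms have covariance exactly $I$. Knowledge of the covariance therefore does not help beyond the first threshold.

## 4. Estimable Moments Refute Strict Overlap.

### 4.1. *A Distribution-Free Test.*

The test checks (1) for $f=q\circ s$, where $q$ is a polynomial and $s$ is a population score. We cannot estimate $s$ accurately. However, products of independent unbiased estimates of $s$ are unbiased for its powers.

Fix $d\ge1$ and set

$$\omega=\frac{\eta(1-\eta)}{8\cdot16^{2d}},\qquad B=\Big\lceil\frac{\log(1/\zeta)}\omega\Big\rceil,\qquad \ell=\Big\lfloor\frac n{1+(B+1)(4d+1)}\Big\rfloor,$$

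$$\gamma=4d(d+2)\,2^{10d}\;\frac{\sqrt p}\ell\Big(1+\sqrt{p/\ell}\Big)^{2d-1}.$$

If $\ell=0$ or $\gamma>1$, do not reject. Otherwise proceed as follows.

1. Let $c$ be the mean of the first $\ell$ covariate vectors. For a point $x$ and a pair of units $(X',T'),(X'',T'')$, define
$$K(x)=\sqrt p\,(T'-T'')\operatorname{sign}\langle x-c,\,X'-X''\rangle .$$

2. From the other units form $B+1$ disjoint blocks. Each block contains $2d$ batches of $\ell$ pairs, and $\ell$ further *evaluation units* $(X_i,T_i)$. Within a block, let $\hat s_j(x)$ be the average of $K(x)$ over batch $j$. For $0\le k\le2d$, put
$$\hat M_{t,k}=\frac1\ell\sum_{i=1}^\ell\mathbf 1\{T_i=t\}\prod_{j=1}^k\hat s_j(X_i),\qquad \hat M_k=\hat M_{0,k}+\hat M_{1,k}.$$
Let $\hat H_t$ be the matrix $(\hat M_{t,j+k}-\eta\hat M_{j+k})_{0\le j,k\le d}$.

3. Using the first block, choose $t\in\{0,1\}$ and a unit vector $q\in\mathbb R^{d+1}$ to minimize $q^\top\hat H_tq$.

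4. In each of the other $B$ blocks, compute
$$F=q^\top\hat H_tq+\gamma(1+\hat M_{2d}).$$
Reject if all $B$ values are negative.

We call this the *degree-$d$ test*. It does not use $\alpha$, $\Delta$ or $\Sigma$.

**Theorem 3** (Validity). For all $n$, $p$, $d\ge1$ and $\eta\in(0,1/2)$, the degree-$d$ test has level $\zeta$ on $\mathcal O_p(\eta)$.

Under an arbitrary null law, $F$ need not concentrate. The proof shows instead that $F\ge0$ with probability at least $\omega$. This is why rejection requires every block to agree.

### 4.2. *Application: Exact Sample Size in the Gaussian Case.*

**Theorem 4** (Power). Fix $d\ge1$ and $\eta\in(\eta_d,1/2)$. If $p\to\infty$ and $n/p^{2d/(2d+1)}\to\infty$, then the power of the degree-$d$ test tends to one uniformly over $\mathcal G_p$.

Theorems 2, 3 and 4 together give the main result.

**Corollary 1** (Minimax sample size). Fix $d\ge1$ and $\eta\in(\eta_d,\eta_{d-1})$. There are positive constants $c_1,c_2$, free of $p$, such that for all large $p$,

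$$c_1\,p^{2d/(2d+1)}\ \le\ n^*(p,\eta)\ \le\ c_2\,p^{2d/(2d+1)} .$$

**Remark 3.** Because $\eta_d\to0$, every fixed $\eta>0$ can be refuted with a sample size that is a power of $p$ smaller than one. By Proposition 1, as $\eta\to0$ the exponent in Corollary 1 is

$$1-\frac{(2+o(1))\,\Delta^2}{\log^2(1/\eta)} .$$

## 5. Implications for Overlap Diagnostics.

### 5.1. *Mean Imbalance.*

For $\alpha=1/2$ and a common covariance $\Sigma$, Theorem 1 of [5] states that strict overlap implies

$$\|\mu_1-\mu_0\|^2\le\|\Sigma\|_{op}\Big(\frac1{\eta(1-\eta)}-4\Big).\tag{3}$$

By (2), the laws $P_w$ violate (3) exactly when $\eta>\eta_1$. So for $p^{2/3}\ll n\ll p^{4/5}$, the bound (3), including its constant, marks the boundary of what can be refuted uniformly over $\mathcal G_p$. No valid test based on KL divergence, kernels or classifiers can move that boundary. Once $n\gg p^{4/5}$, the degree-2 test refutes overlap bounds that (3) permits.

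### 5.2. *Confidence Bounds.*

Let $\eta^*=\operatorname{ess\,inf}\min\{e(X),1-e(X)\}$. As in [12], call a statistic $\hat\eta$ an *upper confidence bound* if $\hat\eta\ge\eta^*$ with probability at least $1-\zeta$ under every law. On $\mathcal G_p$ we have $\eta^*=0$. The next result shows how close to zero a confidence bound can get.

**Corollary 2.** Let $d\ge1$ and $n=\lfloor p^a\rfloor$ with $\frac{2d}{2d+1}<a<\frac{2d+2}{2d+3}$. Let $0<\epsilon<\eta_d$.

1. There is an upper confidence bound, not depending on $a,\epsilon,\alpha,\Delta$ or $\Lambda$, with $\inf_{P\in\mathcal G_p}P(\hat\eta\le\eta_d+\epsilon)\to1$.
2. Every upper confidence bound satisfies $\limsup_p\inf_{P\in\mathcal G_p}P(\hat\eta<\eta_d-\epsilon)\le\zeta$.

*Proof.* Enumerate the pairs consisting of a degree and a rational $\eta\in(0,1/2)$. Run the test for the $k$th pair at level $\zeta2^{-k}$. Let $\hat\eta$ be the infimum of the rejected values of $\eta$, or $1/2$ if there are none. If $\hat\eta<\eta^*$, a true null was rejected, so Theorem 3 gives coverage. Theorem 4, applied to a rational slightly above $\eta_d$, gives part 1.

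For part 2, rejecting when $\hat\eta<\eta_d-\epsilon$ is a level-$\zeta$ test of $\mathcal O_p(\eta_d-\epsilon)$. Apply Theorem 2 with $d+1$ in place of $d$. □

### 5.3. *A Violation Can Be Detected Before It Can Be Located.*

Trimming and classifier-based diagnostics look for a region in which one arm is rare. At the sample sizes of Corollary 1, this search fails in the worst case. Write $P_0$ and $P_1$ for the covariate laws in the two arms.

**Proposition 2.** Let $\hat A\subset\mathbb R^p$ be any set computed from the sample. There is a law in $\mathcal G_p$ under which, with probability at least $1-2e^{-n}$,

$$\big|\Phi^{-1}(P_1(\hat A))-\Phi^{-1}(P_0(\hat A))\big|\le C\sqrt{n/p}.$$

Here $C$ depends only on $\Delta$, and the left side is read as zero if $\hat A$ or its complement is null.

Since $(\log\Phi)'(z)\le1+\max\{-z,0\}$, the proposition has the following consequence when $n\log p=o(p)$. With probability tending to one, if the learned region has probability at least $1/p$, then its treated share is $\alpha+o(1)$. This covers the region where a fitted propensity score exceeds a cutoff chosen from the data. Our test refutes overlap without producing such a region.

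## 6. Discussion and Future Work.

The validity of our test is unrestricted, but the matching rates are proved only for the Gaussian class $\mathcal G_p$. The lower bound extends to any larger class of alternatives. It would be interesting to know whether analogous thresholds govern other models, such as a logistic propensity score with marginally Gaussian covariates.

We have not determined the rate at the thresholds themselves. At $\eta=\eta_d$ with $d\ge1$, our results place $n^*$ between the orders $p^{2d/(2d+1)}$ and $p^{(2d+2)/(2d+3)}$. The constants in our test are also very large, so a practical version would need a sharper calibration.

## APPENDIX A: THE THRESHOLDS

*Proof of Proposition 1.* Let $h_j$ be the orthonormal Hermite polynomials, so that $h_j'=\sqrt j\,h_{j-1}$. By Taylor's formula, the stated matrix $S$ represents the map $q\mapsto q(\cdot+\Delta)$ in the basis $h_0,\dots,h_d$. Hence

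$$\lambda_d=\max_{q\ne0,\ \deg q\le d}\frac{\mathrm E\,q(Z+\Delta)^2}{\mathrm E\,q(Z)^2}.$$

The reflection $x\mapsto\Delta-x$ shows that the reciprocal ratio has the same maximum. The inner minima in Definition 1 are therefore $\alpha/(\alpha+(1-\alpha)\lambda_d)$ and $(1-\alpha)/(1-\alpha+\alpha\lambda_d)$. This proves the formula for $\eta_d$.

The entries of $S^\top S$ are positive and nondecreasing in $\Delta$, and the matrix for $d-1$ is a principal submatrix of the matrix for $d$. Both monotonicity claims follow from the Perron–Frobenius theorem.

With $J=\operatorname{diag}((-1)^j)$ we have $S^{-1}=JSJ$, so the spectrum of $S^\top S$ is invariant under inversion. Taking traces gives

$$\lambda_1+\lambda_1^{-1}=2+\Delta^2,\qquad \lambda_2+1+\lambda_2^{-1}=3+3\Delta^2+\Delta^4/2 .$$

For $\alpha=1/2$ we have $1/(\eta_d(1-\eta_d))=2+\lambda_d+\lambda_d^{-1}$, and (2) follows.

Differentiation has norm $\sqrt d$ on polynomials of degree at most $d$, so $\lambda_d\le e^{2\Delta\sqrt d}$. For the reverse bound, take $k=\lceil\sqrt d\,\rceil$ and $q=k^{-1/2}\sum_{j=d-k+1}^dh_j$. Then $\mathrm Eq(Z)^2=1$, and the Hermite recurrence gives

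$$\mathrm E[Zq(Z)^2]\ge2(1-1/k)\sqrt{d-k}=2\sqrt d-O(1).$$

By Jensen's inequality, $\lambda_d\ge\mathrm E[q(Z)^2e^{\Delta Z-\Delta^2/2}]\ge e^{2\Delta\sqrt d-O(1)}$. □

## APPENDIX B: LOWER BOUND PROOFS

**Lemma 1.** Let $r\ge0$ be bounded, and suppose that $r\varphi$ is a probability density with the same moments as $\varphi$ of all orders less than $m$. Let $Y,\tilde Y$ be jointly Gaussian and standard, with correlation $\rho$. Then for $|b|\le2\Delta$,

$$\mathrm E[r(Y+b)\,r(\tilde Y+b)]\le1+C(|\rho|+|b|)^m,$$

where $C$ depends only on $m$, $\Delta$ and $\|r\|_\infty$.

*Proof.* Let $G(b)=\mathrm E\,r(Z+b)$. Differentiating the Gaussian density gives

$$G^{(j)}(b)=\sqrt{j!}\;\mathrm E[r(Z+b)h_j(Z)].$$

Thus $G(0)=1$, $G^{(j)}(0)=0$ for $1\le j<m$, and $|G^{(m)}|\le\sqrt{m!}\,\|r\|_\infty$. By Taylor's theorem, $|G(b)-1|\le C|b|^m$ and $|G^{(j)}(b)|\le C|b|^{m-j}$ for $1\le j<m$.

By Mehler's formula, the expectation in the lemma equals $\sum_{j\ge0}\rho^jG^{(j)}(b)^2/j!$. Since $b$ is bounded, the terms with $j<m$ sum to at most $1+C(|\rho|+|b|)^m$. By Parseval's identity, the remaining terms sum to at most $|\rho|^m\|r\|_\infty^2$. □

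*Proof of Theorem 1.* Put $\varepsilon=n/p+n^{m+1}/p^m$. We may assume that $\varepsilon$ is below a small constant, since otherwise the claim is trivial. In particular, $p$ is large.

The treatments have the same law in both mixtures and are independent of $w$, so we condition on them. All bounds below are uniform in the treatments. Set

$$\delta_i=\Delta T_i,\qquad N=\sum_i\delta_i^2,\qquad \theta=\frac N{p+N}\le\frac{n\Delta^2}p,\qquad W=\sum_i\delta_iX_i .$$

Let $\mathrm E_\circ$ denote expectation when the $X_i$ are independent $N(0,I)$ vectors. Write the density of $A_{T_i}$ as $r_i(x-\delta_i)\varphi(x-\delta_i)$. Each $r_i$ satisfies the conditions of Lemma 1. Relative to the standard Gaussian law, the covariates under $Q_w$ have density

$$L_w=\prod_ir_i(\langle w,X_i\rangle-\delta_i)\,\exp\big(\delta_i\langle w,X_i\rangle-\delta_i^2/2\big).$$

*Step 1: a reference law.* Draw $\xi\sim N(0,I/p)$, and then draw $X_i\sim N(\delta_i\xi,I)$ independently. Relative to the standard Gaussian law, these covariates have density

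$$R=\mathrm E_\xi\exp\big(\langle\xi,W\rangle-N\|\xi\|^2/2\big)=(1-\theta)^{p/2}\exp\Big(\frac{\|W\|^2}{2(p+N)}\Big).$$

The $\chi^2$ divergence of the mixture $\mathrm E_wL_w$ from this law satisfies

$$1+\chi^2=\mathrm E_{w,\tilde w}\,\mathrm E_\circ[L_wL_{\tilde w}/R],\tag{4}$$

where $w$ and $\tilde w$ are independent and uniform.

*Step 2: fixed directions.* Let $\rho=\langle w,\tilde w\rangle\in(-1,1)$, $Y_i=\langle w,X_i\rangle$ and $\tilde Y_i=\langle\tilde w,X_i\rangle$. Split $W=W_\parallel+W_\perp$ along the span of $w,\tilde w$ and its orthogonal complement. Under $\mathrm E_\circ$, the vector $W_\perp$ is independent of all the $Y_i$ and $\tilde Y_i$, and

$$\mathrm E_\circ\exp\Big(-\frac{\|W_\perp\|^2}{2(p+N)}\Big)=(1+\theta)^{-(p-2)/2}.$$

Expanding $\big\|W_\parallel-\frac N{1+\theta}(w+\tilde w)\big\|^2\ge0$ gives

$$-\frac{\|W_\parallel\|^2}{2(p+N)}\le-\frac\theta{1+\theta}\sum_i\delta_i(Y_i+\tilde Y_i)+\frac{N\theta(1+\rho)}{(1+\theta)^2}.$$

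After this substitution, the expectation factorizes over units. By a Gaussian change of mean, the $i$th factor is

$$e^{-\delta_i^2}\,\mathrm E_\circ\Big[r_i(Y_i-\delta_i)\,r_i(\tilde Y_i-\delta_i)\,e^{\delta_i(Y_i+\tilde Y_i)/(1+\theta)}\Big]=\exp\Big(\frac{\delta_i^2(1+\rho)}{(1+\theta)^2}-\delta_i^2\Big)\,\kappa_i,$$

where

$$\kappa_i=\mathrm E_\circ[r_i(Y_i+b_i)\,r_i(\tilde Y_i+b_i)],\qquad b_i=\frac{\delta_i(\rho-\theta)}{1+\theta}.$$

The exponents add up to

$$\frac{N\theta(1+\rho)}{(1+\theta)^2}+\frac{N(1+\rho)}{(1+\theta)^2}-N=\frac{N(\rho-\theta)}{1+\theta}=\frac{p\,\theta(\rho-\theta)}{1-\theta^2}.$$

Let $\psi(x)=\frac12\log(1-x^2)$, and let $\tau(\rho)=\psi(\theta)+\psi'(\theta)(\rho-\theta)$ be its tangent line at $\theta$. Collecting the factors, we obtain

$$\mathrm E_\circ[L_wL_{\tilde w}/R]\le(1+\theta)\,e^{-p\,\tau(\rho)}\prod_i\kappa_i .\tag{5}$$

We have $|\rho|+|b_i|\le\theta+(1+\Delta)|\rho-\theta|$, with $|\rho-\theta|\le2$ and $m\ge2$. Lemma 1 therefore gives

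$$\prod_i\kappa_i\le\exp\big(Cn\theta^m+Cn(\rho-\theta)^2\big).\tag{6}$$

*Step 3: averaging over directions.* The density of $\rho$ is $c_pe^{(p-3)\psi(\rho)}$, where

$$c_p=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p-1)/2)}\le\sqrt{\frac p{2\pi}}.$$

Because $\psi''\le-1$, we have $\psi(\rho)\le\tau(\rho)-(\rho-\theta)^2/2$. Also $|\tau(\rho)|\le C\theta$ on $[-1,1]$. Substituting (5) and (6) into (4) gives

$$1+\chi^2\le e^{C\theta+Cn\theta^m}\sqrt{\frac p{2\pi}}\int_{\mathbb R}e^{-(p-3-2Cn)(\rho-\theta)^2/2}\,d\rho=e^{C\theta+Cn\theta^m}\sqrt{\frac p{p-3-2Cn}} .$$

The right side is at most $1+C'\varepsilon$. So the mixture of the $Q_w$ is within total variation distance $\sqrt{C'\varepsilon}$ of the reference law. Taking $r_i\equiv1$ gives the same conclusion for the mixture of the $P_w$. The triangle inequality completes the proof. □

*Proof of Theorem 2.* For polynomials $f$ of degree at most $2d-1$, define

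$$\mathcal L_t(f)=\mathrm E[(\mathbf 1\{T=t\}-\eta)f(V)].$$

If $f$ is nonzero and nonnegative on $\mathbb R$, then it has even degree and is a sum of squares of polynomials of degree at most $d-1$. Since $\eta<\eta_{d-1}$, it follows that $\mathcal L_t(f)>0$.

We claim that $\mathcal L_t(f)=\int fg_t$ for some bounded, compactly supported $g_t\ge0$. The functionals of this form make up a convex cone in a finite-dimensional space. If $\mathcal L_t$ were outside the cone, separation would give a nonzero $f$ with $\mathcal L_t(f)\le0$ and $\int fg\ge0$ for all such $g$. Then $f\ge0$ on $\mathbb R$, which contradicts the previous paragraph.

Let $A_1$ and $A_0$ have Lebesgue densities

$$\frac{(1-\eta)g_1+\eta g_0}{\alpha(1-2\eta)}\qquad\text{and}\qquad\frac{\eta g_1+(1-\eta)g_0}{(1-\alpha)(1-2\eta)} .$$

We have

$$(1-\eta)\mathcal L_t(f)+\eta\mathcal L_{1-t}(f)=(1-2\eta)\,\mathrm E[\mathbf 1\{T=t\}f(V)].$$

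Hence $A_t$ is a probability law with the same moments as $N(t\Delta,1)$ through order $2d-1$. Its density with respect to $N(t\Delta,1)$ is bounded, because its Lebesgue density is bounded and compactly supported.

The propensity score under $Q_w$ is $((1-\eta)g_1+\eta g_0)/(g_1+g_0)$, evaluated at $\langle w,X\rangle$. It lies in $[\eta,1-\eta]$, so $Q_w\in\mathcal O_p(\eta)$. A level-$\zeta$ test therefore rejects with probability at most $\zeta$ under $\mathrm E_wQ_w^{\otimes n}$. Theorem 1 with $m=2d$ now bounds its average power over the $P_w$. □

*Proof of Proposition 2.* Take $\Sigma=I$ and $\mu_1=-\mu_0=\Delta w/2$, with $w$ uniform. Fix a set $A$ such that neither it nor its complement is null. By the Neyman–Pearson lemma, $\mu\mapsto\Phi^{-1}(N(\mu,I)(A))$ is 1-Lipschitz, a fact familiar from randomized smoothing [3]. So

$$g_A(w)=\Phi^{-1}(P_1(A))-\Phi^{-1}(P_0(A))$$

is an odd, $\Delta$-Lipschitz function of $w$. Concentration on the sphere [14, Theorem 5.1.4] gives $P(|g_A(w)|>u)\le2e^{-c_0pu^2/\Delta^2}$ for a universal $c_0>0$.

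The same bound holds for $\hat A$ if the covariates in the sample are standard Gaussian and independent of $w$ and the treatments. The actual joint law of $w$ and the sample has a likelihood ratio with respect to this one, with second moment $e^{n\Delta^2/4}$. By the Cauchy–Schwarz inequality,

$$P(|g_{\hat A}(w)|>u)\le\sqrt2\,\exp\Big(\frac{n\Delta^2}8-\frac{c_0pu^2}{2\Delta^2}\Big).$$

Take $u=C\sqrt{n/p}$ with $C$ large, and choose a $w$ at which the conditional probability is at most its average. □

## APPENDIX C: VALIDITY AND POWER PROOFS

Part (b) of the next lemma is an elementary inequality of the type studied by Feige [7].

**Lemma 2.**

(a) Let $W_i$ be independent Bernoulli variables with means at least $\eta$, and let $a_i\ge0$. Then $P(\sum_ia_i(W_i-\eta)\ge0)\ge\eta(1-\eta)/4$.

(b) Let $\bar\xi$ be the average of $\ell$ independent copies of $\xi$, where $|\xi|\le M$. Then $P(\bar\xi-\mathrm E\xi\ge-2M/\ell)\ge1/16$.

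*Proof.* Let $S$ be a centered variable that is not identically zero. The Cauchy–Schwarz and Hölder inequalities give

$$P(S\ge0)\ge\frac{(\mathrm E|S|)^2}{4\,\mathrm ES^2}\ge\frac{(\mathrm ES^2)^2}{4\,\mathrm ES^4}.\tag{7}$$

For (a), by monotone coupling we may assume that all the means equal $\eta$. Put $\sigma^2=\eta(1-\eta)\le1/4$. Since $\mathrm E(W_i-\eta)^4\le\sigma^2$, the sum $S$ satisfies

$$\mathrm ES^4\le\max\{3,\sigma^{-2}\}(\mathrm ES^2)^2=\sigma^{-2}(\mathrm ES^2)^2 .$$

Now apply (7).

For (b), we may assume $M>0$. Let $S=\ell(\bar\xi-\mathrm E\xi)$ have variance $u$. If $u\ge4M^2$, then $\mathrm ES^4\le3u^2+4M^2u\le4u^2$, and (7) applies. Otherwise Cantelli's inequality gives $P(S<-2M)\le1/2$. □

In the remaining proofs, $s(x)=\mathrm E[K(x)\mid c]$. Since $|K|\le\sqrt p$,

$$\mathrm E\big[\,|\hat s_j(x)|\;\big|\;c\,\big]\le|s(x)|+\sqrt{p/\ell}.\tag{8}$$

*Proof of Theorem 3.* Assume $\ell\ge1$ and $\gamma\le1$, and fix a null law. Condition on $c$ and on the first block, which fixes $t$ and $q$. The other blocks are independent, and $(1-\omega)^B\le\zeta$. It therefore suffices to show that $P(F\ge0)\ge\omega$ in one block.

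Identify $q$ with the polynomial $\sum_jq_jx^j$. Write $s_i=s(X_i)$ for the evaluation units, and put $D=1+\ell^{-1}\sum_is_i^{2d}$. Let $F_j$ be the conditional mean of $F$ given the evaluation units and the first $j$ batches. Then $F_{2d}=F$, and

$$F_0=\frac1\ell\sum_i(\mathbf 1\{T_i=t\}-\eta)\,q(s_i)^2+\gamma D .$$

Applying Lemma 2(a) conditionally on the $X_i$ gives

$$P(F_0\ge\gamma D)\ge\eta(1-\eta)/4.\tag{9}$$

Now condition on the evaluation units. We can write

$$F=\gamma+\frac1\ell\sum_i\sum_{k=0}^{2d}a_{ik}\prod_{j=1}^k\hat s_j(X_i),\qquad \sum_k|a_{ik}|\le\|q\|_1^2+\gamma\le d+2,$$

with fixed coefficients $a_{ik}$. It follows that

$$F_j-F_{j-1}=\frac1\ell\sum_ig_{ij}\,(\hat s_j(X_i)-s_i),\qquad g_{ij}=\Big(\prod_{l<j}\hat s_l(X_i)\Big)\sum_{k\ge j}a_{ik}s_i^{k-j}.$$

Given the earlier batches, this increment is a centered average over the $\ell$ pairs in batch $j$. Before centering, each summand is bounded by $M_j=\sqrt p\,\ell^{-1}\sum_i|g_{ij}|$. Applying Lemma 2(b) successively shows that, with probability at least $16^{-2d}$,

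$$F\ge F_0-\frac2\ell\sum_{j=1}^{2d}M_j.\tag{10}$$

By (8) and the independence of the batches,

$$\mathrm E|g_{ij}|\le(d+2)\big(1+|s_i|+\sqrt{p/\ell}\big)^{2d-1}\le(d+2)\,2^{2d-1}\big(1+\sqrt{p/\ell}\big)^{2d-1}(1+s_i^{2d}).$$

By the definition of $\gamma$, the term subtracted in (10) has mean at most $\gamma D/(2\cdot16^{2d})$. By Markov's inequality, it exceeds $\gamma D$ with probability at most $16^{-2d}/2$.

So $F\ge F_0-\gamma D$ with conditional probability at least $16^{-2d}/2$, whatever the evaluation units are. Together with (9), this gives $P(F\ge0)\ge\omega$. □

*Proof of Theorem 4.* The assumption on $n$ implies

$$\sqrt p/\ell\to0,\qquad p^j/\ell^{j+1}\to0\quad(1\le j\le2d),\qquad\gamma\to0.\tag{11}$$

Take any sequence of laws in $\mathcal G_p$, and put $v=\mu_1-\mu_0$. The quantities $\operatorname{tr}(\Sigma^2)/p$, $\|v\|^2$ and $v^\top\Sigma v$ stay in compact subsets of $(0,\infty)$. It suffices to prove that the power tends to one along subsequences on which all three converge.

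*Step 1: the population score.* Let $\beta=2\alpha(1-\alpha)$, the probability that $T'\ne T''$. On that event, $(T'-T'')(X'-X'')\sim N(v,2\Sigma)$. So, with $y=x-c$,

$$s(x)=\beta\sqrt p\,\Big[2\Phi\Big(\frac{\langle v,y\rangle}{\sqrt{2y^\top\Sigma y}}\Big)-1\Big],\qquad |s(x)|\le\frac{|\langle v,y\rangle|}{\sqrt{y^\top\Sigma y/p}} .\tag{12}$$

For an evaluation unit,

$$y_i=X_i-c=(T_i-\bar T)v+G_i-G_0/\sqrt\ell .$$

Here $\bar T$ is the treated share among the units that define $c$, and the $G$'s are independent $N(0,\Sigma)$ vectors, independent of the treatments. This representation gives the following facts for each fixed $r$, as $p\to\infty$.

- $\mathrm E|\langle v,y_i\rangle|^r=O(1)$, and $\langle v,c-\mathrm EX\rangle\to0$ in probability.
- $y_i^\top\Sigma y_i/\operatorname{tr}(\Sigma^2)\to1$ in probability.
- $\mathrm E(p/y_i^\top\Sigma y_i)^r=O(1)$, because $\Lambda^2y_i^\top\Sigma y_i$ is stochastically larger than a $\chi^2_p$ variable.
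- $(\mathrm E|y_1^\top\Sigma y_2|^r)^{1/r}=O(\sqrt p+p/\ell)=O(\sqrt p)$.

By (12), every moment of $s(X_i)$ is therefore bounded. Expanding $\Phi$ at zero gives

$$s(X_i)-\frac{\beta\,\langle v,X_i-\mathrm EX\rangle}{\sqrt{\pi\operatorname{tr}(\Sigma^2)/p}}\to0$$

in probability, and hence in every $L^r$. The linear terms are independent across units, so the law of large numbers gives

$$\frac1\ell\sum_i\mathbf 1\{T_i=t\}\,s(X_i)^k\to\mathrm E[\mathbf 1\{T=t\}\,S^k]\tag{13}$$

in probability. Here $S=a(Z+\Delta'(T-\alpha))$ for some $a>0$, and $\Delta'=\lim\|v\|^2/\sqrt{v^\top\Sigma v}\ge\Delta$.

*Step 2: the estimation error.* Let $\Gamma(x_1,x_2)=\operatorname{cov}(K(x_1),K(x_2)\mid c)$. Then $\Gamma(x,x)\le p$. By Mehler's formula, the covariance between the signs of two jointly Gaussian variables is at most their correlation in absolute value. Hence

$$|\Gamma(X_1,X_2)|\le\frac{p\,|y_1^\top\Sigma y_2|}{\sqrt{(y_1^\top\Sigma y_1)(y_2^\top\Sigma y_2)}}+\frac{|s(X_1)s(X_2)|}\beta .$$

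By Step 1 and Hölder's inequality, the right side is $O(\sqrt p)$ in every $L^r$.

Write $\hat s_l=s+\epsilon_l$. The difference between $\hat M_{t,k}$ and the left side of (13) is the sum, over nonempty $J\subset\{1,\dots,k\}$, of

$$\frac1\ell\sum_i\mathbf 1\{T_i=t\}\,s(X_i)^{k-|J|}\prod_{l\in J}\epsilon_l(X_i).$$

Given $c$ and the evaluation units, the processes $\epsilon_l$ are independent and centered, with covariance $\Gamma/\ell$. With $j=|J|$, the second moment of this term is therefore at most

$$\frac{p^j}{\ell^{j+1}}\,\mathrm E|s(X_1)|^{2(k-j)}+\frac1{\ell^j}\,\mathrm E\Big[|s(X_1)s(X_2)|^{k-j}\,|\Gamma(X_1,X_2)|^j\Big]=O\Big(\frac{p^j}{\ell^{j+1}}+\frac{p^{j/2}}{\ell^j}\Big).$$

This tends to zero by (11). So $\hat M_{t,k}$ converges to the limit in (13).

*Step 3: rejection.* In every block, $\hat M_{2d}$ is bounded in probability, and $\hat H_t$ converges in probability to

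$$H_t=\big(\mathrm E[(\mathbf 1\{T=t\}-\eta)S^{j+k}]\big)_{0\le j,k\le d}.$$

By Proposition 1, the degree-$d$ threshold at separation $\Delta'$ is at most $\eta_d$, which is less than $\eta$. The variable $S$ is an invertible affine function of $Z+\Delta'T$. So the smallest eigenvalue $\lambda$ among those of $H_0$ and $H_1$ is negative.

The pair $(t,q)$ chosen in the first block satisfies $q^\top H_tq\to\lambda$ in probability. Since $\gamma\to0$, each of the $B$ statistics $F$ converges in probability to $\lambda<0$. The number $B$ is fixed, so the test rejects with probability tending to one. □
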